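\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,hyperref}

\newcommand{\real}{\mathbb R}
\def\E{\operatorname{E}}
\def\Var{\operatorname{var}}
\def\Cov{\operatorname{cov}}
\def\Prob{\operatorname{pr}}
\def\tr{\operatorname{tr}}
\def\TV{\operatorname{TV}}
\def\KL{\operatorname{KL}}
\def\MI{\mathcal I}
\def\cV{\mathcal V}
\def\cS{\mathcal S}
\def\cR{\mathcal R}
\def\eps{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Bounding the error variance in a high-dimensional linear model\\ is equivalent to selective prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

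\begin{document}
\maketitle

\begin{abstract}
Underestimating the error variance invalidates inference in a linear model.
We call an estimator of this variance conservative if it is an upper confidence bound whatever the mean of the response, and we ask how accurate such an estimator can be for a given design and a given class of coefficient vectors.
Up to powers of $\log n$, the answer is the minimax risk of a prediction problem, in which one chooses a subspace after seeing the data and predicts the mean only within it.
This equivalence holds for every convex class of means, and hence for $\ell_1$ balls under every design matrix. It holds for sparse vectors under every design as well, with a logarithmic factor in the sparsity.
One direction is an explicit estimator that turns any predictor into a valid bound and adapts over many classes at once.
The converse rests on two general results. Every prior is a mixture of components whose noisy versions satisfy a Poincar\'e inequality, with a label that can be simulated from one noisy observation up to exponentially small error; and a short weighted average of draws from such a component imitates Gaussian noise in total variation.
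We also show that a calibrated organic lasso is nearly optimal on each design with well-conditioned rows, and that under a group constraint no subspace fixed in advance gives the right rate.
\end{abstract}

\section{Introduction}
Consider a response vector $y\in\real^n$ that follows the model
\begin{align}
  y=\mu+\sigma\eps,\qquad \mu=X\beta^\ast,\qquad \eps\sim N(0,I_n),
  \label{eq:model}
\end{align}
where $X\in\real^{n\times p}$ is fixed and $\sigma$ is unknown.
Once $X$ has rank $n$, least squares leaves no residual, and an estimate of $\sigma^2$ must lean on some belief about $\beta^\ast$.
Most proposals fit a sparse model and rescale its residuals \citep{fan2012,sun2012,reid2016}.
The two ways of being wrong have different costs. An estimate that is too large lengthens confidence intervals, while one that is too small destroys their coverage.

With this concern in mind, \citet{yu2019} proposed to use the optimal value of a penalized least squares problem. Their natural lasso has the penalty $\norm{\beta}_1$, and their organic lasso is
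\begin{align}
  \check\sigma^2_\lambda(y)=\min_{\beta\in\real^p}\left(\frac1n\norm{y-X\beta}_2^2+2\lambda\norm{\beta}_1^2\right).
  \label{eq:organic}
\end{align}
For any design with standardized columns, they bounded the relative error of the natural lasso by the slow rate of lasso prediction, $\sigma^{-1}\norm{\beta^\ast}_1(n^{-1}\log p)^{1/2}$, plus $n^{-1/2}$. They left open whether this can be improved.

Optimal values have a further property, which is our starting point. The function \eqref{eq:organic} is convex, even and homogeneous of degree two in $y$. By the inequality of \citet{anderson1955}, it is therefore stochastically smallest when $\mu=0$. If $q$ is the lower $5\%$ quantile of $\check\sigma^2_\lambda(\eps)$, then the calibrated organic lasso $\hat\sigma^2=\check\sigma^2_\lambda/q$ satisfies
\begin{align}
  \Prob_{\mu,\sigma}(\hat\sigma^2<\sigma^2)\le 0.05\qquad\text{for all }\mu\in\real^n\text{ and all }\sigma.
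  \label{eq:conservative}
\end{align}
We call such an estimator \emph{conservative}. A mistaken belief about $\beta^\ast$ can make it inaccurate, but cannot make it invalid.

How accurate can a conservative estimator be for the design at hand? The known guarantees for the estimators above all resemble prediction error bounds, yet it is not clear that prediction should be needed. The variance is a single number, and under random design it can be estimated well in regimes where useful prediction is impossible \citep{dicker2014,janson2017,verzelen2018}. Even under fixed design the two problems differ: if $p=n/2$, the mean cannot be predicted consistently, but $\sigma^2$ is easy to bound. In that example, however, the mean is known exactly on a subspace of dimension $n/2$.

We show that this is, up to logarithmic factors, the only mechanism there is, provided that the subspace may depend on the data. The error variance can be bounded to relative accuracy $\delta$ if and only if one can find a subspace of dimension at least $\delta^{-2}$ and predict the mean in it with squared error $\delta\sigma^2$ per dimension. Section~\ref{sec:main} states this equivalence, which needs no assumption on $X$. Section~\ref{sec:fission} constructs the estimator, and Section~\ref{sec:converse} develops the converse. Section~\ref{sec:examples} gives explicit rates for the lasso and the group lasso, and settles the question of \citet{yu2019} for conservative estimators, up to logarithmic factors.

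Throughout, $n\ge2$, and $c$ and $C$ denote positive universal constants whose values may change. We write $\TV$ for total variation distance, $\KL$ for Kullback--Leibler divergence, $\MI$ for mutual information and $*$ for convolution. All procedures may be randomized.

\section{Conservative estimation and selective prediction}\label{sec:main}
We express a belief about the mean as $\mu/\sigma\in K$. The set $K\subseteq\real^n$ is only assumed to be nonempty and star-shaped, meaning that $tK\subseteq K$ for $0\le t\le1$. The leading examples are
\begin{align*}
  K_1(R)=\{X\beta:\norm{\beta}_1\le R\},\qquad K_0(s)=\{X\beta:\norm{\beta}_0\le s\}.
\end{align*}
To keep a search over scales finite, we restrict $\sigma^2$ to $[e^{-n},e^n]$ from now on, also in \eqref{eq:conservative}.
The best accuracy of a conservative estimator is
\begin{align}
  \cV(K)=\inf_{\hat\sigma^2\text{ conservative}}\ \sup_{\sigma,\ \mu\in\sigma K}\
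  \E_{\mu,\sigma}\min\left\{1,\left(\frac{\hat\sigma^2}{\sigma^2}-1\right)_+\right\}.
  \label{eq:V}
\end{align}
We refer to the expectation in \eqref{eq:V} as the excess of $\hat\sigma^2$.

The second problem involves no unknown variance. A \emph{selective predictor} observes $y\sim N(\mu,I_n)$ and returns a vector $\hat\mu$ together with an orthogonal projection $P$ of some rank $m\ge1$. All of $\hat\mu$, $P$ and $m$ may depend on $y$. Its minimax risk is
\begin{align}
  \cS(K)=\inf_{(\hat\mu,P)}\ \sup_{\mu\in K}\
  \E_{\mu,1}\min\left\{1,\ \frac{\norm{P(\hat\mu-\mu)}_2^2}{m}+\frac1{m^{1/2}}\right\}.
  \label{eq:S}
\end{align}
Ordinary prediction corresponds to $P=I_n$, and clearly $n^{-1/2}\le\cS(K)\le1$.
Let $K^{(N)}$ be the set of convex combinations of at most $N$ points of $K$.

\begin{theorem}\label{thm:main}
There is an integer $N\le C\log n$ such that, for every star-shaped $K\subseteq\real^n$,
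\begin{align*}
  \cV(K)\le C(\log n)^{1/2}\,\cS(K),\qquad \cS(K)\le C(\log n)^{9}\,\cV(K^{(N)}).
\end{align*}
In particular, for every convex set $K$ containing the origin,
\begin{align}
  c(\log n)^{-9}\,\cS(K)\le\cV(K)\le C(\log n)^{1/2}\,\cS(K).
  \label{eq:equivalence}
\end{align}
\end{theorem}
All proofs are in the Appendices. Display \eqref{eq:equivalence} applies to $K_1(R)$ for every $X$ and $R$, with factors that do not depend on $p$. It also covers classes that are unbounded or asymmetric, such as those given by sign or shape constraints. For sparse vectors, $K_0(s)^{(N)}\subseteq K_0(Ns)$, so the equivalence holds for every design after multiplying the sparsity by $C\log n$.

\begin{remark}\label{rem:span}
The lower bounds on $\cV$ in this paper remain true if \eqref{eq:conservative} is required only for $\mu$ in the linear span of $K$ and $1\le\sigma^2\le2$. They therefore do not rely on misspecification of the linear model.
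\end{remark}

Earlier minimax results for the error variance treat particular classes or designs. These include Gaussian random designs \citep{verzelen2018}, sparse means \citep{comminges2021} and bounded means \citep{kotekal2024}, while \citet{shen2026} considers a mean drawn from a known distribution. For prediction over $\ell_q$ balls, \citet{zhang2013} found the minimax risk of every design up to a logarithmic factor. That one-sided inference can be possible without assumptions goes back at least to \citet{donoho1988}. The statement closest in spirit to Theorem~\ref{thm:main} is the equivalence of learning and refutation for Boolean functions \citep{vadhan2017,kothari2018}. Those arguments exchange independent and identically distributed examples one at a time, which is not possible with a fixed design.

\section{The fission estimator of error variance}\label{sec:fission}
Residuals from a data-dependent fit are too small, so the fit and the residuals should come from different data. For a trial noise level $\tau$, draw $\xi\sim N(0,I_n)$ and form
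\begin{align}
  y^+=\frac{y+\tau\xi}{2^{1/2}\tau},\qquad y^-=\frac{y-\tau\xi}{2^{1/2}\tau}.
  \label{eq:split}
\end{align}
This is Gaussian data fission \citep{rasines2023,leiner2025}. The two parts are independent only if $\tau=\sigma$. As in \citet{dharamshi2024}, we work with the conditional law of one part given the other. Given $y^+$, the vector $y^-$ is Gaussian with covariance $2\sigma^2(\sigma^2+\tau^2)^{-1}I_n$. This variance is increasing in $\sigma$, and an error in the conditional mean can only inflate a sum of squares. Hence every $\tau$ yields a valid bound, and Algorithm~\ref{alg:fission} reports the smallest.

\begin{algorithm}
\caption{The fission estimator}\label{alg:fission}
\begin{algorithmic}
\Require $y\in\real^n$ and a list of $J$ selective predictors.
\State Set $\alpha\gets0.05/\{J(2n^2+1)\}$
\For{each predictor and each $\tau^2=e^{i/n}$, $i=-n^2,\ldots,n^2$}
\State Form $y^+$ and $y^-$ as in \eqref{eq:split}, and apply the predictor to $y^+$ to get $(\hat\mu,P,m)$
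\State $Q\gets\norm{P(y^--\hat\mu)}_2^2/\chi^2_m(\alpha)$, where $\chi^2_m(\alpha)$ is the lower $\alpha$ quantile of $\chi^2_m$
\State Record $\tau^2Q/(2-Q)$ if $Q<2$, and $\infty$ otherwise
\EndFor
\State \Return the smallest recorded value $\hat\sigma^2$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:fission}
The fission estimator is conservative for any list of predictors. If $K$ is star-shaped and $\mu\in\sigma K$, then for each predictor in the list the excess is at most
\begin{align*}
  C\sup_{\theta\in K}\E_{\theta,1}\min\left[1,\ \frac{\norm{P(\hat\mu-\theta)}_2^2}{m}+\left\{\frac{\log(nJ)}{m}\right\}^{1/2}\right].
\end{align*}
\end{proposition}

The predictors are arbitrary and may, for instance, be tuned by cross-validation. If $P$ projects away the variables selected by a lasso, we obtain a fixed-design analogue of refitted cross-validation \citep{fan2012}. Using nearly minimax predictors gives the following result, whose case $J=1$ is the first half of Theorem~\ref{thm:main}.

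\begin{corollary}\label{cor:adapt}
For any star-shaped $K_1,\ldots,K_J$, a single conservative estimator has excess at most $C\{\log(nJ)\}^{1/2}\cS(K_j)$ whenever $\mu\in\sigma K_j$, simultaneously for all $j$.
\end{corollary}
Thus one need not know which of polynomially many designs, penalties or radii describes the data.

\section{The necessity of prediction}\label{sec:converse}
\subsection{Reduction to a pair of priors}
A conservative estimator must be large whenever the data could have come from a noisier model. The next lemma quantifies this, and allows the extra noise to be missing in a few directions.

\begin{lemma}\label{lem:test}
Let $0<\delta\le1$, and let $M$ be a positive semidefinite matrix with at most $\delta^{-2}$ eigenvalues below $\delta$. Suppose that priors $\pi$ and $\pi'$ on $\real^n$ satisfy $\pi(K)\ge0.9$ and
\begin{align*}
  \TV\{\pi*N(0,I_n),\ \pi'*N(0,I_n+M)\}\le0.1.
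\end{align*}
Then $\cV(K)\ge\delta/20$.
\end{lemma}

If selective prediction is hard, then some prior on $K$ leaves posterior uncertainty in almost all directions. That prior may be discrete and strongly dependent, with no Gaussian component. We pass from it to the pair in Lemma~\ref{lem:test} in two steps.

\subsection{Decomposition into opaque priors}
Let $\mu\sim\pi$ be independent of $\eps\sim N(0,I_n)$. We call $\pi$ \emph{opaque} if it has a finite second moment and
\begin{align}
  \Var[\E\{g(\mu)\mid\mu+\eps\}]\le\tfrac12\Var\{g(\mu)\}\qquad\text{for all }g\in L^2(\pi).
  \label{eq:opaque}
\end{align}
In words, the data explain at most half the variance of any feature of $\mu$. Condition \eqref{eq:opaque} bounds the norm of a conditional expectation operator. Passing to the adjoint, it is equivalent to $\Var[\E\{f(Z)\mid\mu\}]\le\Var\{f(Z)\}/2$ for all $f$, where $Z=\mu+\eps$. The Gaussian Poincar\'e inequality then gives
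\begin{align}
  \Var\{f(Z)\}\le2\E[\Var\{f(Z)\mid\mu\}]\le2\E\norm{\nabla f(Z)}_2^2.
  \label{eq:poincare}
\end{align}
See \citet{klartag2024} for more on the relation between such inequalities.

Any prior is trivially a mixture of opaque ones, since point masses are opaque. The content of the next theorem is that the label of the mixture need reveal almost nothing beyond what the data reveal.

\begin{theorem}\label{thm:decomposition}
Let $\mu$ be a random vector in $\real^n$ with finite second moment, let $y=\mu+\eps$, and let $k\ge1$ be an integer. There are random elements $U$ and $W$ such that
\begin{enumerate}
\item $U$ is conditionally independent of $\mu$ given $y$;
\item $W$ determines $U$, and $\MI(W;\mu\mid U)\le n2^{-k}$;
\item almost surely, the law of $\mu/L$ given $W$ is opaque, where $L^2=(k+1)(8k^2+8k+1)$.
\end{enumerate}
\end{theorem}

Conditioning on a Gaussian observation is known to control the covariance of the components \citep{eldan2020,elalaoui2022}, whereas we must control all functions of $\mu$. \citet{austin2018} decomposes measures on product spaces into concentrated components while bounding their number. Here it is essential that the label can be simulated from $y$, with an error that is exponentially small in $k$ while $L$ grows polynomially.

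The proof iterates the information bottleneck \citep{tishby1999}, using its known connection with strong data processing inequalities \citep{anantharam2013}. Each round overfits the noise in the observation that it uses. We repair this with a fresh observation, and show that the information required for the repair halves in every round.

\subsection{Imitating Gaussian noise}
\begin{theorem}\label{thm:imitation}
Let $D\ge2$ be an integer, $N=8D$ and $\gamma=2^{-13}D^{-6}$. There are probability vectors $a,b\in\real^N$, depending only on $D$, with the following property. If $\mu_1,\ldots,\mu_N$ are independent draws from an opaque prior on $\real^d$ with covariance $M$, for any $d\ge1$, then the laws $\pi_a$ of $\sum_ia_i\mu_i$ and $\pi_b$ of $\sum_ib_i\mu_i$ satisfy
\begin{align*}
  \TV\{\pi_a*N(0,I_d),\ \pi_b*N(0,I_d+\gamma M)\}\le d^{1/2}2^{-D}.
\end{align*}
\end{theorem}

The vectors $a$ and $b$ have equal power sums of orders $1,3,4,\ldots,D+1$ and different sums of squares. The two priors therefore share all low-order cumulants except the covariance. Moment matching is a standard source of lower bounds for product priors \citep{lepski1999,cai2011}. To handle dependent priors we use the Stein kernels that \citet{courtade2019} and \citet{fathi2021} construct from a Poincar\'e inequality. The number of summands needed is only logarithmic in the dimension, because we extract a Gaussian factor and do not ask the whole sum to be Gaussian.

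The converse in Theorem~\ref{thm:main} now follows, as detailed in Appendix~\ref{app:main}. Decompose a least favorable prior for \eqref{eq:S}. Some component must have large variance in almost all directions, since otherwise one could simulate the label and predict along the directions of small variance. Theorem~\ref{thm:imitation} turns that component into the pair required by Lemma~\ref{lem:test}.

\section{Consequences for the linear model}\label{sec:examples}
\subsection{Designs with well-conditioned rows}
If the columns satisfy $\norm{X_j}_2^2=n$, the eigenvalues of $XX^T$ average to $p$. When none of them is much smaller than this, selection brings at most a logarithmic gain.

\begin{proposition}\label{prop:lasso}
Suppose that $\norm{X_j}_2^2=n$ for all $j$ and that $XX^T\succeq\kappa pI_n$ for some $\kappa>0$. For $0<R\le n^{1/2}$ and $1\le s\le n$,
\begin{align*}
  c\left\{\frac1{n^{1/2}}+\frac{\kappa R}{n^{1/2}(\log p)^6}\right\}&\le\cV\{K_1(R)\}\le C\left\{\frac1{n^{1/2}}+R\left(\frac{\log p}n\right)^{1/2}\right\},\\
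  c\left\{\frac1{n^{1/2}}+\frac{\kappa s}{n(\log p)^7}\right\}&\le\cV\{K_0(s)\}\le C\left\{\left(\frac{\log n}n\right)^{1/2}+\frac{s\log p}n\right\}.
\end{align*}
The calibrated organic lasso with $\lambda=R^{-1}(n^{-1}\log p)^{1/2}$ attains the first upper bound.
\end{proposition}

Thus the slow rate is nearly optimal for conservative estimators on each such design, and not merely in the worst case. The condition allows strongly correlated columns. For $p\ge2n$ and $\log p\le cn$, it holds with high probability for standardized Gaussian designs whose population correlation matrix has its smallest eigenvalue bounded away from zero. The lower bound $s/n$ persists for $s\gg p^{1/2}$. In that range, estimators whose guarantees average over the design attain the faster rate $p^{1/2}/n$ at bounded signal-to-noise ratio \citep{dicker2014,verzelen2018}.

\subsection{A computable criterion for an arbitrary design}
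For a general design, $\cS\{K_1(R)\}$ may be hard to evaluate. A convex program determines it up to a square. Let
\begin{align}
  \nu=\min_{w}\ \tr\left\{\Big(I_n+R^2\sum_{j=1}^pw_jX_jX_j^T\Big)^{-1}\right\},
  \label{eq:df}
\end{align}
where $w$ ranges over probability vectors. This is the smallest residual degrees of freedom in a family of ridge regressions. Since $\norm{\beta}_1^2=\min_w\sum_j\beta_j^2/w_j$, it is the family over which the organic lasso optimizes when $2n\lambda=R^{-2}$.

\begin{proposition}\label{prop:df}
For every $X$ and $R$, we have $c\min(1,\nu^{-1})\le\cV\{K_1(R)\}\le C\nu^{-1/2}\log(np)$.
\end{proposition}
The estimator in the upper bound requires only \eqref{eq:df}, an eigendecomposition and weighted lasso fits.

\subsection{The subspace must depend on the data}
Divide the coordinates into $n/d$ groups $\mu_{(j)}$ of size $d$. For $0<\rho\le1$ let
\begin{align*}
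  K_{\mathrm{gr}}=\Big\{\mu:\sum_j\norm{\mu_{(j)}}_2\le\rho nd^{-1/2}\Big\},
\end{align*}
which is a group lasso ball under an orthogonal design.

\begin{proposition}\label{prop:group}
Let $\delta=\rho^2+\rho d^{-1/4}+n^{-1/2}$. Then $c\delta(\log n)^{-6}\le\cV(K_{\mathrm{gr}})\le C\delta\log n$. In contrast, if $\rho\ge d/n$, then for every fixed projection $P$ of rank $m$,
\begin{align*}
  \inf_{\hat\mu}\sup_{\mu\in K_{\mathrm{gr}}}m^{-1}\E_{\mu,1}\norm{P(\hat\mu-\mu)}_2^2\ge c\rho.
\end{align*}
\end{proposition}
For $d=n^{1/2}$ and $\rho=n^{-1/8}$, the variance can be bounded to accuracy about $n^{-1/4}$, although the prediction error in every fixed subspace is at least of order $n^{-1/8}$. Hence \eqref{eq:equivalence} would be false if $P$ had to be chosen in advance.

\subsection{Estimators that need not be conservative}
Dropping \eqref{eq:conservative} does not remove the need for prediction. Let $\cR(K)$ be the minimax value of $\E\min(1,|\hat\sigma^2/\sigma^2-1|)$ over $\mu\in\sigma K$, among all estimators.

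\begin{proposition}\label{prop:twosided}
If $K$ is convex and symmetric about the origin, then $\cS(K)\le C\cR(K)^{1/2}\log n$. Consequently $\cV(K)\le C\cR(K)^{1/2}(\log n)^{3/2}$.
\end{proposition}
So whenever $\sigma^2$ can be estimated at a polynomial rate over such a class, it can be estimated conservatively at a polynomial rate.

Several questions remain. We have not optimized the powers of $\log n$, and our results concern rates and not practical constants. Exact validity of the fission estimator uses Gaussian errors. Finally, Algorithm~\ref{alg:fission} makes polynomially many calls to its predictor, but we do not know whether a nearly minimax selective predictor can be computed in polynomial time for every design.

\appendix
\section{Proof of Proposition \ref{prop:fission}}
Fix $\tau$ and a predictor, and put $r=\sigma^2/\tau^2$. The vectors $y^+$ and $y^-$ each have covariance $(r+1)I_n/2$, and their cross-covariance is $(r-1)I_n/2$. Given $y^+$ and the randomization of the predictor, $y^-$ is therefore Gaussian with covariance $vI_n$, where $v=2r/(1+r)$. It follows that $\norm{P(y^--\hat\mu)}_2^2/v$ is conditionally noncentral $\chi^2_m$, and so $\Prob(Q<v)\le\alpha$. If $Q\ge v$, the recorded value is at least $\tau^2v/(2-v)=\sigma^2$. A union bound proves \eqref{eq:conservative}.

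For the excess, take the grid value with $\sigma^2\le\tau^2\le e^{1/n}\sigma^2$. Let $\hat\sigma_\tau^2$ be the value recorded there by the given predictor, and let $\ell=\min\{1,(\hat\sigma^2_\tau/\tau^2-1)_+\}$. The excess is at most $2\E_{\mu,\sigma}\ell+2/n$. By Pinsker's inequality, $\TV\{N(\mu,\sigma^2I_n),N(\mu,\tau^2I_n)\}\le n^{-1/2}$. As $m\le n$, these additive errors are absorbed by the claimed bound, and it suffices to bound $\E_{\mu,\tau}\ell$.

Under that law, $y^+$ and $y^-$ are independent $N(\theta,I_n)$ vectors with $\theta=\mu/(2^{1/2}\tau)\in K$. Put $T=\norm{P(y^--\hat\mu)}_2^2/m$ and $e=\norm{P(\hat\mu-\theta)}_2^2/m$. Given the output of the predictor,
\begin{align*}
  \E|T-1|\le e+2(e/m)^{1/2}+(2/m)^{1/2}\le2e+3m^{-1/2}.
\end{align*}
With $x=\log(1/\alpha)\le C\log(nJ)$, we have $\chi_m^2(\alpha)\ge m-2(mx)^{1/2}$ \citep[Lemma 1]{laurent2000}. Let $z=|T-1|+2(x/m)^{1/2}$. If $z\le1/8$, then $Q\le1+8z/7$ and $Q/(2-Q)\le1+8z/3$. Hence $\ell\le\min(1,8z)$ in all cases, and taking expectations completes the proof. \qed

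\section{Proof of Theorem \ref{thm:decomposition}}
All random elements take values in Polish spaces. The symbols $\xi,\xi_1,\xi_2$ denote standard Gaussian vectors independent of everything else. We use the elementary bound
\begin{align}
  \MI(A;A+r^{1/2}\xi)\le\E\norm{A}_2^2/(2r).
  \label{eq:capacity}
\end{align}
We also use the inequality of \citet{talagrand1996}: any law $\rho$ can be coupled with $N(x,I_n)$ so that the expected squared distance is at most $2\KL\{\rho\,\|\,N(x,I_n)\}$.

\subsection{One round}
\begin{lemma}\label{lem:bottleneck}
Let $A\in\real^n$ have finite second moment, let $T$ satisfy $\MI(T;A)<\infty$, and let $r,\eta>0$. Put $B=A+r^{1/2}\xi$. There is a random element $U$, generated from $(T,A)$ and determining $T$, such that
\begin{enumerate}
\item[(i)] $\eta\,\MI(U;A\mid T)\le\MI(U;B\mid T)<\infty$;
\item[(ii)] $\MI(V;B\mid U)\le\eta\,\MI(V;A\mid U)$ for every $V$ jointly distributed with $(U,A)$.
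\end{enumerate}
\end{lemma}
\begin{proof}
For $U$ determining $T$, let $F(U)=\MI(A;B\mid U)+\eta\,\MI(U;A)$. Then $F(T)<\infty$. If $F(U)<\infty$ and $U'$ determines $U$, the chain rule gives
\begin{align*}
  F(U')-F(U)=\eta\,\MI(U';A\mid U)-\MI(U';B\mid U),
\end{align*}
where the last term is finite by \eqref{eq:capacity}. A minimizer $U$ of $F$ thus satisfies (i), by comparison with $T$, and (ii), by comparison with $(U,V)$.

To see that a minimizer exists, let $\rho_0$ be the law of $A$ and $\rho$ its conditional law given $U$. Then $F(U)=\E\{\MI_r(\rho)+\eta\KL(\rho\,\|\,\rho_0)\}$, where $\MI_r(\rho)$ is the value of $\MI(A;B)$ when $A\sim\rho$. The integrand is nonnegative and weakly lower semicontinuous in $\rho$, because $\KL$ is jointly lower semicontinuous. The attainable joint laws of $(T,\rho)$ are exactly those satisfying
\begin{align*}
  \E\left\{f(T)\int g\,d\rho\right\}=\E\{f(T)g(A)\}\qquad\text{for all bounded continuous }f,g.
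\end{align*}
Indeed, given such a law, one can draw $A$ from $\rho$ and set $U=(T,\rho)$. This set of laws is weakly closed. It is tight, since the law of $T$ is fixed and $\E\rho=\rho_0$. Hence the infimum is attained.
\end{proof}

\subsection{The iteration}
Let $\theta=(k+1)^{-1/2}\mu$ and $A_j=\theta+\eps_j$ for $j=0,\ldots,k$, with independent standard Gaussian $\eps_j$. We may take $y=(k+1)^{-1/2}\sum_jA_j$. By sufficiency, $(A_0,\ldots,A_k)$ is conditionally independent of $\mu$ given $y$.

Set $U_0=A_0$. For $j=1,\ldots,k$, generate $U_j$ from $(U_{j-1},A_j)$ with fresh randomness, using Lemma~\ref{lem:bottleneck} with
\begin{align*}
  T=U_{j-1},\qquad A=A_j,\qquad r=r_j=8kj,\qquad\eta=\eta_j=j/(4k).
\end{align*}
Then $U=U_k$ has the first property in the theorem. Write $h_j=\MI(U_j;A_j\mid U_{j-1})$. By (i), and \eqref{eq:capacity} applied to $A_1-A_0$, we have $h_1\le4k\cdot2n/(16k)=n/2$.

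The key step transfers (ii) to a fresh observation. Let $A'=\theta+\eps'$, where $\eps'$ is standard Gaussian and independent of $(\theta,U_j)$. We claim that for every $V$ jointly distributed with $(U_j,A')$,
\begin{align}
  \MI\{V;A'+(r_j+8k)^{1/2}\xi\mid U_j\}\le\eta_j\,\MI(V;A'\mid U_j)+\frac{h_j}{8k}.
  \label{eq:transfer}
\end{align}
To prove this, note that $A_j$ is independent of $U_{j-1}$ given $\theta$, and that $U_j$ is generated from $(U_{j-1},A_j)$. Therefore
\begin{align*}
  \MI(U_j;A_j\mid\theta)=\MI(U_j;A_j\mid\theta,U_{j-1})\le\MI(U_j;A_j,\theta\mid U_{j-1})=h_j.
\end{align*}
The left side is the expected divergence of the law of $A_j$ given $(\theta,U_j)$ from $N(\theta,I_n)$, which is the law of $A'$ given $(\theta,U_j)$. Talagrand's inequality, applied conditionally, gives a vector $Z$ such that $(U_j,Z)$ has the law of $(U_j,A_j)$ and $\E\norm{A'-Z}_2^2\le2h_j$.

Retain only the joint law of $(U_j,A',Z)$, and take $Z$ conditionally independent of $V$ given $(U_j,A')$. Then $\MI(V;Z\mid U_j)\le\MI(V;A'\mid U_j)$. The observation on the left of \eqref{eq:transfer} can be written as $B_1+B_2$, where
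\begin{align*}
  B_1=Z+r_j^{1/2}\xi_1,\qquad B_2=A'-Z+(8k)^{1/2}\xi_2.
\end{align*}
By (ii), $\MI(V;B_1\mid U_j)\le\eta_j\MI(V;Z\mid U_j)$. By \eqref{eq:capacity}, $\MI(V;B_2\mid U_j,B_1)\le\MI(A'-Z;B_2)\le h_j/(8k)$. The chain rule now gives \eqref{eq:transfer}.

For $j<k$, take $A'=A_{j+1}$ and $V=U_{j+1}$ in \eqref{eq:transfer}. Together with (i) for round $j+1$, this yields
\begin{align*}
  \eta_{j+1}h_{j+1}\le\eta_jh_{j+1}+\frac{h_j}{8k}.
\end{align*}
Thus $h_{j+1}\le h_j/2$, and so $h_k\le n2^{-k}$.

\subsection{The last round}
Obtain $W$ from Lemma~\ref{lem:bottleneck} with $T=U$, $A=\theta$, $r=r_k+8k+1$ and $\eta=1/2$. Let $h=\MI(W;\theta\mid U)$. Apply \eqref{eq:transfer} with $j=k$, $V=W$ and $\eps'$ independent of $(\theta,W)$, so that $\MI(W;A'\mid U)\le h$. With (i) we get $h/2\le h/4+h_k/(8k)$. Hence $h\le n2^{-k}$, which is the second property.

For the third, let $B=\theta+r^{1/2}\xi$, and let $g=g(W,\theta)$ be bounded with $\E(g\mid W)=0$. For small $t$, let $V=\pm1$ with conditional probabilities $(1\pm tg)/2$. Then
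\begin{align*}
  \MI(V;\theta\mid W)=\tfrac12t^2\E(g^2)+O(t^4),\qquad
  \MI(V;B\mid W)=\tfrac12t^2\E\{\E(g\mid W,B)^2\}+O(t^4).
\end{align*}
So (ii) implies $\E\{\E(g\mid W,B)^2\}\le\E(g^2)/2$. Take $g$ to be $g_0(\theta)-\E\{g_0(\theta)\mid W\}$ times the indicator of an arbitrary event determined by $W$. This shows that, for each bounded $g_0$, almost surely
\begin{align*}
  \Var[\E\{g_0(\theta)\mid W,B\}\mid W]\le\tfrac12\Var\{g_0(\theta)\mid W\}.
\end{align*}
Let $g_0$ range over a countable uniformly dense subset of the compactly supported continuous functions, which is dense in $L^2$ of every law on $\real^n$. We conclude that the conditional law of $r^{-1/2}\theta=\mu/L$ is almost surely opaque. \qed

\section{Proof of Theorem \ref{thm:imitation}}
\subsection{A path of weights}
\begin{lemma}\label{lem:path}
Let $t_0=2^{-10}D^{-4}$. There is a smooth path $\omega:[0,t_0]\to[0,1]^N$ with $\sum_i\omega_i=4D$ and $\norm{\dot\omega}_2\le4D^2$, such that
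\begin{align}
  \sum_i\dot\omega_i\omega_i=1,\qquad\sum_i\dot\omega_i\omega_i^j=0\quad(j=2,\ldots,D).
  \label{eq:path}
\end{align}
\end{lemma}
\begin{proof}
Let $x_i=(1+\cos\vartheta_i)/2$, where $\vartheta_i=\pi(i-1/2)/N$. These points sum to $4D$ and lie at distance at least $\sin^2\{\pi/(4N)\}\ge2^{-8}D^{-2}$ from $0$ and $1$. Let $\Omega=\{\omega:\norm{\omega-x}_\infty\le2^{-8}D^{-2}\}$.

Let $g$ be a polynomial of degree at most $D$, with supremum norm $\norm g_\infty$ on $[0,1]$. Bernstein's inequality for the trigonometric polynomial $g\{(1+\cos\vartheta)/2\}$ gives $\max_i|g(x_i)|\ge(1-\pi/16)\norm g_\infty$. Markov's inequality gives $\norm{g'}_\infty\le2D^2\norm g_\infty$. Hence for $\omega\in\Omega$,
\begin{align*}
  \norm g_\infty\le2\max_i|g(\omega_i)|,\qquad|g'(0)|\le4D^2\Big\{\sum_ig(\omega_i)^2\Big\}^{1/2}.
\end{align*}
Consider the linear system $\sum_iu_ig(\omega_i)=g'(0)$ for all such $g$. By the first inequality it has full rank, so its solution $u(\omega)$ of minimal norm is smooth near $\Omega$. By the second, $\norm{u(\omega)}_2\le4D^2$. The solution of $\dot\omega=u(\omega)$ started at $x$ therefore stays in $\Omega$ up to time $t_0$. Taking $g$ to be a monomial gives \eqref{eq:path} and $\sum_i\dot\omega_i=0$.
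\end{proof}

\subsection{An expansion with a small remainder}
Translating the prior translates both laws in the theorem equally, so assume that it has mean zero. Let $Z=\mu+\eps$. It has covariance $I_d+M$, and $\E\norm Z_2^2\le2d$ by \eqref{eq:poincare}. Tensors carry the Euclidean inner product of their entries.

Put $T_0(z)=z$. Given a square-integrable tensor field $T_j$, inequality \eqref{eq:poincare} shows that
\begin{align*}
  |\E\ip{T_j(Z)-\E T_j(Z)}{F(Z)}|\le\{2\E\norm{T_j(Z)}_2^2\}^{1/2}\{\E\norm{\nabla F(Z)}_2^2\}^{1/2}
\end{align*}
for every smooth tensor field $F$ of the same order with bounded derivative. By the Riesz representation theorem there is $T_{j+1}$, of one order higher, such that
\begin{align*}
  \E\ip{T_j}{F}=\ip{\E T_j}{\E F}+\E\ip{T_{j+1}}{\nabla F},\qquad\E\norm{T_{j+1}}_2^2\le2\E\norm{T_j}_2^2.
\end{align*}
Linear $F$ shows that $\E T_1=I_d+M$. By iteration, every smooth $F:\real^d\to\real^d$ with bounded derivatives satisfies
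\begin{align}
  \E\ip Z{F(Z)}=\sum_{j=1}^D\ip{\E T_j}{\E\nabla^jF(Z)}+\E\ip{T_{D+1}(Z)}{\nabla^{D+1}F(Z)},
  \label{eq:stein}
\end{align}
where $\E\norm{T_{D+1}}_2^2\le2^{D+2}d$.

\subsection{Interpolation}
Let $\zeta=1/(4D)$ and $w(t)=\zeta\omega(t)$, which is a probability vector. Put $a=w(t_0)$ and $b=w(0)$. By \eqref{eq:path}, $\norm a_2^2-\norm b_2^2=2\zeta^2t_0=\gamma$, and $\norm a_2^2\le\zeta<1/2$. With independent copies $Z_i$ of $Z$ and an independent Gaussian vector $G_t$, define
\begin{align*}
  Y_t=\sum_iw_i(t)Z_i+G_t,\qquad G_t\sim N\{0,2\zeta^2(t_0-t)(I_d+M)\}.
\end{align*}
Let $f_0:\real^d\to[0,1]$ be measurable and $f(x)=\E f_0(x+2^{-1/2}\xi)$. The derivatives of $f$ at $x$ are rescaled Hermite coefficients of $f_0(x+2^{-1/2}\,\cdot\,)$, so Bessel's inequality gives $\norm{\nabla^jf(x)}_2^2\le2^jj!$. For $t<t_0$,
\begin{align*}
  \frac d{dt}\E f(Y_t)=\sum_i\dot w_i\E\ip{Z_i}{\nabla f(Y_t)}-\zeta^2\ip{I_d+M}{\E\nabla^2f(Y_t)}.
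\end{align*}
Apply \eqref{eq:stein} to each $Z_i$, conditionally on the other variables. The terms of order $j$ add up to
\begin{align*}
  \Big(\sum_i\dot w_iw_i^j\Big)\ip{\E T_j}{\E\nabla^{j+1}f(Y_t)}.
\end{align*}
By \eqref{eq:path}, this vanishes for $2\le j\le D$ and cancels the Gaussian term for $j=1$. Only the remainders are left, so for $D\ge2$,
\begin{align*}
  \left|\frac d{dt}\E f(Y_t)\right|
  &\le\norm{\dot\omega}_1\zeta^{D+2}(2^{D+2}d)^{1/2}\{2^{D+2}(D+2)!\}^{1/2}\\
  &\le\norm{\dot\omega}_1d^{1/2}\left\{\frac{(D+2)^{1/2}}{2D}\right\}^{D+2}\le\norm{\dot\omega}_1d^{1/2}2^{-D}.
\end{align*}
Also $t_0\norm{\dot\omega}_1\le t_0(8D)^{1/2}4D^2\le1$. Since $f_0$ was arbitrary, the laws of $Y_{t_0}+2^{-1/2}\xi$ and $Y_0+2^{-1/2}\xi$ are within $d^{1/2}2^{-D}$ in total variation. These laws are
\begin{align*}
  \pi_a*N\{0,(\norm a_2^2+\tfrac12)I_d\},\qquad\pi_b*N\{0,(\norm a_2^2+\tfrac12)I_d+\gamma M\}.
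\end{align*}
Convolving both with $N\{0,(1/2-\norm a_2^2)I_d\}$ proves the theorem. \qed

\section{Proof of Lemma \ref{lem:test} and Theorem \ref{thm:main}}\label{app:main}
\subsection{Proof of Lemma \ref{lem:test}}
Let $\delta'=\delta/10$ and $\Delta=(\delta'I_n-M)_+$, the positive part being taken spectrally. Then $\norm\Delta_F\le0.1$ and
\begin{align*}
  I_n+M+\Delta=(1+\delta')I_n+(M-\delta'I_n)_+.
\end{align*}
We have $\KL\{N(0,I_n+M+\Delta)\,\|\,N(0,I_n+M)\}\le\norm\Delta_F^2/4$, so these Gaussian laws are within $0.05$ in total variation. Hence $\pi*N(0,I_n)$ is within $0.15$ of a mixture of models with $\sigma^2=1+\delta'$, whose mean has the prior $\pi'*N\{0,(M-\delta'I_n)_+\}$.

A conservative estimator is at least $1+\delta'$ with probability at least $0.95$ under that mixture, and so with probability at least $0.8$ under $\pi*N(0,I_n)$. With probability at least $0.7$ we also have $\mu\in K$. Its maximal excess is therefore at least $0.7\delta'\ge\delta/20$. \qed

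In every application below, the support of $\pi'$ and the range of $M$ lie in the span of $K$. This justifies Remark~\ref{rem:span}.

\subsection{Proof of Theorem \ref{thm:main}}
The first inequality is Corollary~\ref{cor:adapt}. For the second, write $S=\cS(K)$.

We first note that $S$ is the supremum of the Bayes risks of finitely supported priors on $K$. Regard $(P,P\hat\mu)$ as the action. The loss in \eqref{eq:S} is continuous and tends to one as $\norm{P\hat\mu}_2\to\infty$, so it extends continuously to the one-point compactification of the action space. The added action is no better than any other. Since the model is dominated, the randomized rules form a compact convex set on which the risk at each $\mu$ is continuous and affine, and the minimax theorem applies \citep[Chapter 2]{lecam1986}. Fix a finitely supported prior on $K$ with Bayes risk above $3S/4$.

Apply Theorem~\ref{thm:decomposition} with $k=\lceil\log_2(32n^2)\rceil$. Let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $\Cov(\mu\mid W)$. We claim that, with positive probability,
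\begin{align}
  \lambda_m+m^{-1/2}\ge S/2\qquad(m=1,\ldots,n).
  \label{eq:spectrum}
\end{align}
Suppose not. Given $W$, take the first $m$ violating \eqref{eq:spectrum}, let $P$ project on the first $m$ eigenvectors, and let $\hat\mu=\E(\mu\mid W)$. This action has expected loss at most $S/2$.

Now generate $U$ from $y$, draw $W'$ from the conditional law of $W$ given $U$ using fresh randomness, and take the same action with $W'$ in place of $W$. This is a selective predictor. By Pinsker's inequality, the laws of $(\mu,W)$ and $(\mu,W')$ are within
\begin{align*}
  \{\MI(W;\mu\mid U)/2\}^{1/2}\le n^{-1/2}/8\le S/8
\end{align*}
in total variation. As the loss lies in $[0,1]$, the Bayes risk is at most $5S/8$. This contradiction proves the claim.

Fix a value of $W$ for which \eqref{eq:spectrum} holds and the conditional law of $\mu/L$ is opaque and supported on $K$. Let $M$ be the covariance of that law. By \eqref{eq:spectrum}, at most $(S/4)^{-2}$ eigenvalues of $L^2M$ lie below $S/4$. Apply Theorem~\ref{thm:imitation} with $D=\lceil\log_2(10n^{1/2})\rceil$. The prior $\pi_a$ is supported on $K^{(N)}$. With $\delta=\gamma S/(4L^2)\le S/4$, the matrix $\gamma M$ has at most $\delta^{-2}$ eigenvalues below $\delta$. Lemma~\ref{lem:test} gives
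\begin{align*}
  \cV(K^{(N)})\ge\frac{\gamma S}{80L^2}\ge\frac{cS}{D^6k^3}\ge\frac{cS}{(\log n)^9},
\end{align*}
as required. \qed

\section{Proof of Propositions \ref{prop:lasso}--\ref{prop:twosided}}
\begin{lemma}\label{lem:block}
Let $0\le q\le1$ and $h^2=d^{-1/2}/2$. The prior on $\real^d$ that is zero with probability $1-q$, and otherwise uniform on $\{-h,h\}^d$, is opaque.
\end{lemma}
\begin{proof}
Let $\Var_0$ and $\Var_1$ refer to the laws $P_0$ and $P_1$ of $Z=\mu+\eps$ given $\mu=0$ and $\mu\ne0$. Given $\mu\ne0$, the squared maximal correlation of $\mu_1$ and $Z_1$ is $\E\tanh(h^2+h\eps_1)\le h^2$. The same bound holds for $\mu$ and $Z$, since maximal correlation does not grow under independent products \citep{witsenhausen1975}. The chi-squared divergence of $P_1$ from $P_0$ is $\cosh^d(h^2)-1\le e^{1/8}-1$. Hence
\begin{align*}
  \Var[\E\{f(Z)\mid\mu\}]\le qh^2\Var_1(f)+q(1-q)(e^{1/8}-1)\Var_0(f)\le\tfrac12\Var\{f(Z)\},
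\end{align*}
because $\Var\{f(Z)\}\ge q\Var_1(f)+(1-q)\Var_0(f)$.
\end{proof}

Lemma~\ref{lem:test} with $M=0$ and both priors concentrated at zero gives $\cV(K)\ge n^{-1/2}/20$ for every $K$. This accounts for the terms $n^{-1/2}$ in the lower bounds.

\subsection{Proof of Proposition \ref{prop:lasso}}
The assumption forces $p\ge n$ and $\kappa\le1$. Apply Theorem~\ref{thm:imitation} to the prior of Lemma~\ref{lem:block} with $d=1$ and $D=\lceil\log_2(10p)\rceil$. Let the variables $n^{1/2}\beta_j$ be independent draws from $\pi_a$. Then $\E\norm\beta_1\le pqn^{-1/2}$ and $\E\norm\beta_0\le pNq$.

In $X\beta+\eps$, replace these variables one at a time by draws from $\pi_b*N(0,\gamma q/2)$. Each replacement acts along the unit vector $n^{-1/2}X_j$, in which direction $\eps$ has an independent standard Gaussian component. It therefore changes the law by at most $2^{-D}$. The total change is at most $0.1$, so Lemma~\ref{lem:test} applies with
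\begin{align*}
  M=\frac{\gamma q}{2n}XX^T\succeq\frac{\gamma q\kappa p}{2n}I_n.
\end{align*}
Take $q=Rn^{1/2}/(10p)$ for $K_1(R)$ and $q=s/(10pN)$ for $K_0(s)$. By Markov's inequality the class has prior probability at least $0.9$, and both lower bounds follow.

For the upper bounds, let $\lambda_0=(n^{-1}\log p)^{1/2}$ and $\lambda=\lambda_0/R$. As in \citet{yu2019}, evaluating \eqref{eq:organic} at $\beta^\ast$ and applying H\"older's inequality give, respectively,
\begin{align*}
  \sigma^{-2}\check\sigma_\lambda^2(y)\le n^{-1}\norm\eps_2^2+2\lambda_0R,\qquad
  \check\sigma_\lambda^2(\eps)\ge n^{-1}\norm\eps_2^2-(2\lambda)^{-1}\norm{n^{-1}X^T\eps}_\infty^2.
\end{align*}
By the second inequality, the calibrating quantile is at least $1-C(n^{-1/2}+\lambda_0R)$. The first then bounds the excess. For $K_0(s)$, least squares over $s$-sparse vectors has prediction risk at most $Cn^{-1}s\log p$ for every design \citep{raskutti2011}. Apply Proposition~\ref{prop:fission} with $P=I_n$. \qed

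\subsection{Proof of Proposition \ref{prop:df}}
Let $w$ solve \eqref{eq:df}, and put $H=R^2\sum_jw_jX_jX_j^T$ and $B=(I_n+H)^{-1}$. The optimality condition gives
\begin{align}
  \max_jR^2\norm{BX_j}_2^2=\sum_jw_jR^2\norm{BX_j}_2^2=\tr(HB^2)\le\nu.
  \label{eq:kkt}
\end{align}
Let $A=B/\nu$, and let $\hat\mu$ minimize $(y-\hat\mu)^TA(y-\hat\mu)$ over $K_1(R)$. At unit noise level, comparison with $\mu$ and \eqref{eq:kkt} yield
\begin{align*}
  \E\{(\hat\mu-\mu)^TA(\hat\mu-\mu)\}\le4R\,\E\norm{X^TA\eps}_\infty\le C\{\nu^{-1}\log(2p)\}^{1/2}.
\end{align*}
Let $A$ have eigenvalues $a_1\ge\cdots\ge a_n$, put $a_{n+1}=0$, and let $P_m$ project on the first $m$ eigenvectors. Choose $P=P_m$ with probability $m(a_m-a_{m+1})$, independently of $y$. Then $\E(P/m)=A$, and
\begin{align*}
  \E(m^{-1/2})=\sum_ma_m\{m^{1/2}-(m-1)^{1/2}\}\le\norm A_F(1+\log n)^{1/2}.
\end{align*}
Since $\norm A_F\le\nu^{-1/2}$, Proposition~\ref{prop:fission} gives the upper bound.

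For the lower bound, let $t=\max(\nu,1)^{-1/2}/10$ and $\beta_j=tR^2w_jX_j^TB\xi$. By \eqref{eq:kkt}, $\E\norm\beta_1\le R/10$. The vector $X\beta=tHB\xi$ is Gaussian with covariance $M=t^2H^2B^2$. At most $2\nu$ eigenvalues of $H$ lie below one, so at most $2\nu$ eigenvalues of $M$ lie below $\delta=t^2/4$. As $2\nu\le\delta^{-2}$, Lemma~\ref{lem:test} applies with $\pi'$ concentrated at zero. \qed

\subsection{Proof of Proposition \ref{prop:group}}
For the upper bound, take $\hat\mu=0$ and let $P$ retain the $\lceil n/(2d)\rceil$ groups with the smallest $\norm{y_{(j)}}_2$. At least that many groups have $\norm{\mu_{(j)}}_2\le2\rho d^{1/2}$. With probability at least $1-1/n$, Gaussian and chi-squared tail bounds give, for all $j$,
\begin{align*}
  \big|\norm{y_{(j)}}_2^2-d-\norm{\mu_{(j)}}_2^2\big|\le\tfrac12\norm{\mu_{(j)}}_2^2+Cd^{1/2}\log n.
\end{align*}
On this event each retained group has $\norm{\mu_{(j)}}_2\le C\{\rho d^{1/2}+d^{1/4}(\log n)^{1/2}\}$. Multiplying by the bound on $\sum_j\norm{\mu_{(j)}}_2$ gives $\norm{P\mu}_2^2/m\le C\{\rho^2+\rho d^{-1/4}(\log n)^{1/2}\}$. Now apply Proposition~\ref{prop:fission}.

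For the lower bound, the prior $N(0,\rho^2I_n/100)$ gives $K_{\mathrm{gr}}$ probability at least $0.9$, so $\cV(K_{\mathrm{gr}})\ge c\rho^2$ by Lemma~\ref{lem:test}. The term $\rho d^{-1/4}$ is larger only if $\rho<d^{-1/4}$. In that case use Lemma~\ref{lem:block} with $q=\rho/(10h)\le1$, and apply Theorem~\ref{thm:imitation} independently in each group with $D=\lceil\log_2(10n)\rceil$. The resulting prior has $\E\sum_j\norm{\mu_{(j)}}_2\le\rho nd^{-1/2}/10$. Lemma~\ref{lem:test} applies with $M=\gamma qh^2I_n$, and $qh^2\ge c\rho d^{-1/4}$.

Finally, for fixed $P$, choose the $\lfloor\rho n/d\rfloor$ groups on which the diagonal of $P$ has the largest sums. Their diagonal entries add up to at least $\rho m/2$. Put independent random signs on these coordinates and zero elsewhere. This prior is supported on $K_{\mathrm{gr}}$. Its expected posterior covariance is diagonal, with a positive universal constant on each chosen coordinate, which gives the last claim. \qed

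\subsection{Proof of Proposition \ref{prop:twosided}}
We use the following inequality \citep[Theorem 2.5]{pisier1989}. If $\mu$ takes values in a normed space of dimension at most $n$, and $g_1,\ldots,g_n$ are independent standard Gaussian variables on the same probability space, then
\begin{align*}
  \E\Big\|\sum_ig_i\E(g_i\mu)\Big\|^2\le\Lambda^2\E\norm\mu^2,\qquad\Lambda=C\log n\ge1.
\end{align*}
Take $S$ and the finitely supported prior from Appendix~\ref{app:main}, and let $\Gamma=\E\{\Cov(\mu\mid y)\}$. Using the posterior mean with a fixed projection shows that the eigenvalues of $\Gamma$ satisfy \eqref{eq:spectrum}.

Let $Y_t=t\mu+B_t$, where $B$ is an independent Brownian motion, and let $\mathcal F_t$ be the filtration of $Y$. The innovation $g=Y_1-\int_0^1\E(\mu\mid\mathcal F_t)\,dt$ is standard Gaussian \citep[Chapter 7]{liptser2001}. Since $Y_1$ is sufficient and $(\mu,Y_1)$ has the law of $(\mu,y)$,
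\begin{align*}
  G=\E(\mu g^T)=\int_0^1\E\{\Cov(\mu\mid\mathcal F_t)\}\,dt\succeq\Gamma.
\end{align*}
So at most $16/S^2$ eigenvalues of $G$ lie below $S/4$.

Apply the inequality above to the norm whose unit ball is the symmetric convex hull of the support of the prior. With $t=1/(10\Lambda)$, it shows that $N(0,t^2G^2)$ gives this subset of $K$ probability at least $0.9$. By Anderson's inequality the same holds for $N(0,M)$, where $M=t^2\min(G,S/4)^2$ is defined spectrally. For $\delta=t^2S^2/16$ we have $0\preceq\delta I_n-M$ and $\norm{\delta I_n-M}_F\le4\delta/S\le0.1$.

As in the proof of Lemma~\ref{lem:test}, the law of $y$ under $\mu\sim N(0,M)$ and $\sigma^2=1$ is therefore within $0.05$ of its law under $\mu=0$ and $\sigma^2=1+\delta$. Comparing any estimator with the threshold $1+\delta/2$ gives $\cR(K)\ge c\delta\ge cS^2/(\log n)^2$. The second assertion follows from Theorem~\ref{thm:main}. \qed

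\begin{thebibliography}{99}\small
\bibitem[Anantharam et al.(2013)]{anantharam2013} Anantharam, V., Gohari, A., Kamath, S. and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
\bibitem[Anderson(1955)]{anderson1955} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\bibitem[Austin(2018)]{austin2018} Austin, T. (2018). Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES} 128, 1--119.
\bibitem[Cai and Low(2011)]{cai2011} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem[Comminges et al.(2021)]{comminges2021} Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49, 1347--1377.
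\bibitem[Courtade et al.(2019)]{courtade2019} Courtade, T. A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 777--790.
\bibitem[Dharamshi et al.(2024)]{dharamshi2024} Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J. and Witten, D. (2024). Decomposing Gaussians with unknown covariance. arXiv:2409.11497.
\bibitem[Dicker(2014)]{dicker2014} Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.
\bibitem[Donoho(1988)]{donoho1988} Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\bibitem[El Alaoui and Montanari(2022)]{elalaoui2022} El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68. arXiv:2109.00709.
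\bibitem[Eldan(2020)]{eldan2020} Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 737--755.
\bibitem[Fan et al.(2012)]{fan2012} Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. \emph{J. R. Statist. Soc. B} 74, 37--65.
\bibitem[Fathi(2021)]{fathi2021} Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. \emph{Studia Math.} 256. arXiv:1812.02703.
\bibitem[Janson et al.(2017)]{janson2017} Janson, L., Barber, R. F. and Cand\`es, E. (2017). EigenPrism: inference for high dimensional signal-to-noise ratios. \emph{J. R. Statist. Soc. B} 79, 1037--1065.
\bibitem[Klartag and Ordentlich(2024)]{klartag2024} Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.
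\bibitem[Kotekal(2024)]{kotekal2024} Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. In \emph{Advances in Neural Information Processing Systems} 37.
\bibitem[Kothari and Livni(2018)]{kothari2018} Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. In \emph{Innovations in Theoretical Computer Science}.
\bibitem[Laurent and Massart(2000)]{laurent2000} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\bibitem[Le Cam(1986)]{lecam1986} Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\bibitem[Leiner et al.(2025)]{leiner2025} Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120, 135--146.
\bibitem[Lepski et al.(1999)]{lepski1999} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
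\bibitem[Liptser and Shiryaev(2001)]{liptser2001} Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes I}, 2nd edn. Springer.
\bibitem[Pisier(1989)]{pisier1989} Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.
\bibitem[Rasines and Young(2023)]{rasines2023} Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. \emph{Biometrika} 110, 597--614.
\bibitem[Raskutti et al.(2011)]{raskutti2011} Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.
\bibitem[Reid et al.(2016)]{reid2016} Reid, S., Tibshirani, R. and Friedman, J. (2016). A study of error variance estimation in lasso regression. \emph{Statist. Sinica} 26, 35--67.
\bibitem[Shen(2026)]{shen2026} Shen, Z. (2026). A statistical theory for blind denoising: minimax estimation of the noise level from a single sample. arXiv:2609.33008.
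\bibitem[Sun and Zhang(2012)]{sun2012} Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. \emph{Biometrika} 99, 879--898.
\bibitem[Talagrand(1996)]{talagrand1996} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\bibitem[Tishby et al.(1999)]{tishby1999} Tishby, N., Pereira, F. C. and Bialek, W. (1999). The information bottleneck method. In \emph{Proc. 37th Allerton Conference}, 368--377.
\bibitem[Vadhan(2017)]{vadhan2017} Vadhan, S. (2017). On learning vs.\ refutation. In \emph{Conference on Learning Theory}.
\bibitem[Verzelen and Gassiat(2018)]{verzelen2018} Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683--3710.
\bibitem[Witsenhausen(1975)]{witsenhausen1975} Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 100--113.
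\bibitem[Yu and Bien(2019)]{yu2019} Yu, G. and Bien, J. (2019). Estimating the error variance in a high-dimensional linear model. \emph{Biometrika} 106, 533--546.
\bibitem[Zhang(2013)]{zhang2013} Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. \emph{Ann. Statist.} 41, 2149--2175.
\end{thebibliography}

\end{document}
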